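\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bfg}{\mathbf{g}}
\newcommand{\bfh}{\mathbf{h}}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfD}{\mathbf{D}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bfL}{\mathbf{L}}
\newcommand{\bfM}{\mathbf{M}}
\newcommand{\bfone}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{An Entrywise Approach to Exact Community Recovery\\ by Single Cluster Pursuit}
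\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Single Cluster Pursuit is an algorithm of Lai and Mckenzie which looks for the community of one vertex in a graph by applying Subspace Pursuit to selected columns of the Laplacian. Their main theorem says that it recovers this community exactly, with probability tending to one, in two parameter regimes of the Stochastic Block Model $\mathcal{G}(n,k,p,q)$ with $k$ bounded. We give a short proof whose only external ingredient is Bernstein's inequality. Errors are measured coordinate by coordinate, so no eigenvalues, restricted isometry constants or perturbation theorems are needed. The proof works whenever $q/p\to0$ and $np^2/\ln n\to\infty$, a range containing both regimes, and it shows that one iteration of Subspace Pursuit is enough.
\end{abstract}

\section{Introduction}
Suppose that the $n$ vertices of a graph $G$ fall into clusters $C_1,\ldots,C_k$ of size $n_0$, and that edges are much more frequent within clusters than between them. Given a vertex, say $1\in C_1$, we would like to determine $C_1$.

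The Single Cluster Pursuit (SCP) algorithm of Lai and Mckenzie \cite{LM17} does this in two stages. It first selects the set $\Omega$ of roughly $10n_0/9$ vertices whose columns in the Laplacian $\bfL$ are most correlated with the first column. If $\Omega$ contains $C_1\setminus\{1\}$, and $\Lambda=\Omega\setminus C_1$ is the set of surplus vertices, then
\begin{equation}
\label{eq:model}
\bfL\bfone_{\Omega\cup\{1\}}=\bfL\bfone_\Lambda+\bfL\bfone_{C_1}.
\end{equation}
The left side is known and the last term is small. The second stage therefore treats $\bfone_\Lambda$ as a sparse signal observed in noise, and looks for it with Subspace Pursuit (SP).

The main result of \cite{LM17}, Theorem 8.2 there, is that SCP returns exactly $C_1$ for suitable graphs from the Stochastic Block Model. Its proof measures errors in the Euclidean norm, which has two costs:
\begin{enumerate}
\item It needs a good deal of machinery: the spectrum of a random graph \cite{CLV03}, interlacing of singular values, a perturbation bound for restricted isometry constants \cite{HS10}, and a convergence theorem for SP with a perturbed sensing matrix \cite{Li16}.
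\item To identify the support, it must bring the Euclidean error of a vector of length about $n_0$ below $1$. This is done by assuming $q/p=\mathcal{O}(n^{-1/2})$ and following numerical constants through every step.
\end{enumerate}

We work in the maximum norm, where an error below $1/2$ suffices and the noise is negligible as soon as $q/p\to0$. The obstacle is that submatrices of $\bfL^\top\bfL$ need not be diagonally dominant, since a set chosen by the algorithm may contain all the neighbours of some vertex. However, each set has only about $\sqrt n$ rows that misbehave, and any $\sqrt n$ columns contribute almost nothing to an off-diagonal row sum, because degrees are much larger than $\sqrt n$. This observation yields:
\begin{enumerate}
\item A deterministic criterion under which SP finds the support of a binary vector in one iteration (Theorem~\ref{thm:SP}).
\item A self-contained proof of \cite[Theorem 8.2]{LM17}, under weaker hypotheses (Theorem~\ref{thm:main}).
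\end{enumerate}

Earlier work is discussed in \S\ref{sec:related}. We count neighbours in the random graph in \S\ref{sec:graph} and analyse SP in \S\ref{sec:SP}. In \S\ref{sec:coherence} the counts are turned into bounds on $\bfL^\top\bfL$, and in \S\ref{sec:main} we deduce the main theorem. Some consequences are noted in \S\ref{sec:ext}.

\section{Related Work}
\label{sec:related}
The algorithm, the reduction to finding $\bfone_\Lambda$, and the use of common neighbours to estimate inner products of columns of $\bfL$ all come from \cite{LM17}. The later papers in this line study other algorithms. Lai and Mckenzie \cite{LM20} and Shen, Lai and Li \cite{SLL23} still rely on restricted isometry and on \cite{Li16}, and they conclude that a vanishing fraction of vertices is misclassified. Shen and Kang \cite{SK25} add resampling to the method of \cite{SLL23}. Closest to our argument is that of Lai and Shen \cite{LS22}, who replace SP by one least squares problem and bound its condition number through row sums of the Gram matrix, obtaining a relative error bound in the Euclidean norm. We know of no proof of \cite[Theorem 8.2]{LM17} other than the original.

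Row sums of a Gram matrix were used by Tropp \cite{Tropp04}, under the name cumulative coherence, to analyse greedy algorithms. Maleki \cite{Maleki09} analysed iterative thresholding under a coherence assumption by a coordinatewise induction of the kind used in \S\ref{sec:SP}. Those arguments need every row sum to be small, which fails for $\bfL$ (Remark~\ref{rem:exceptions}). The ingredient added here is Lemma~\ref{lem:LS}, which tolerates exceptional rows.

The probabilistic estimates of \S\ref{sec:graph} are standard. For clustering by common neighbours see Dyer and Frieze \cite{DF89} and Chen and Xu \cite{CX16}, and for edge counts between arbitrary sets see \cite{KS06}. Reaching exact recovery by correcting an almost correct answer is also a familiar strategy for block models \cite{ABH16,AS15}. In our setting the initialization of SP supplies the almost correct answer, and its first iteration makes the correction.

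\section{Preliminaries on Graph Theory}
\label{sec:graph}
\subsection{Notation}
Let $G$ be a simple graph on $V=\{1,\ldots,n\}$ with adjacency matrix $\bfA$. Write $N(i)$ for the set of neighbours of $i$, and put $d_i=|N(i)|$ and $\bfD=\operatorname{diag}(d_1,\ldots,d_n)$. When no vertex is isolated, the Laplacian is $\bfL=\bfI-\bfD^{-1}\bfA$. Its columns are $\ell_1,\ldots,\ell_n$. For $S\subset V$, the matrix $\bfL_S$ consists of the columns indexed by $S$, and $\bfone_S$ is the indicator vector of $S$.

\subsection{Random Graphs}
\begin{definition}
Let $V$ be partitioned into sets $C_1,\ldots,C_k$ of size $n_0=n/k$, with $1\in C_1$. In the Stochastic Block Model $\mathcal{G}(n,k,p,q)$, pairs of distinct vertices are joined independently, with probability $p$ if they share a cluster and $q$ if they do not.
\end{definition}

Throughout the paper we assume that, as $n\to\infty$,
\begin{equation}
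\label{eq:hyp}
2\le k=\mathcal{O}(1),\qquad \frac qp\to0,\qquad \frac{np^2}{\ln n}\to\infty .
\end{equation}
As in \cite{LM17}, \emph{almost surely} means with probability tending to $1$. Every $o(\cdot)$ term is uniform over the vertices, sets and graphs in question. Put
\[
d=n_0p,\qquad m=\lceil\sqrt n\,\rceil,\qquad \varepsilon=\Big(\frac{\ln n}{np^2}\Big)^{1/4}.
\]
By \eqref{eq:hyp} we have $\varepsilon\to0$, $\varepsilon np=o(d)$ and $m=o(d)$. Let $\sigma_{ij}$ be $1$ if $i$ and $j$ share a cluster, and $0$ otherwise.

\begin{lemma}
\label{lem:graph}
A graph drawn from $\mathcal{G}(n,k,p,q)$ almost surely has all of the following properties.
\begin{enumerate}
\item[(G1)] Each vertex has $(1+o(1))d$ neighbours in its own cluster and $o(d)$ elsewhere.
\item[(G2)] $|N(i)\cap N(j)|=(\sigma_{ij}+o(1))\,n_0p^2$ for all $i\ne j$.
\item[(G3)] For each $S\subset V$, at most $m$ vertices $i$ satisfy $|N(i)\cap S|>p|S|+\varepsilon np$.
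\end{enumerate}
\end{lemma}

\begin{proof}
Take $n$ so large that $q\le p$ and $\varepsilon\le1$. If $X$ is a sum of independent random variables with values in $[0,2]$, Bernstein's inequality \cite[Chapter 2]{BLM13} states that $\mathbb{P}[|X-\mathbb{E}X|\ge t]\le2\exp(-t^2/(2\Var X+4t/3))$. As $\Var X\le2\,\mathbb{E}X$, we get
\begin{equation}
\label{eq:bernstein}
\mathbb{P}\big[|X-\mathbb{E}X|\ge\varepsilon\nu\big]\le2e^{-\varepsilon^2\nu/6}\qquad\text{whenever }\nu\ge\mathbb{E}X .
\end{equation}

The two counts in (G1) are binomial, with means $(n_0-1)p=(1+o(1))d$ and $(n-n_0)q=o(d)$. Apply \eqref{eq:bernstein} to them with $\nu=np$. The count in (G2) is the sum of the independent variables $\bfA_{iv}\bfA_{jv}$, $v\ne i,j$. Its mean is $\sigma_{ij}(n_0-2)p^2+\mathcal{O}(npq)=(\sigma_{ij}+o(1))n_0p^2$, and we apply \eqref{eq:bernstein} with $\nu=np^2$. In each of these at most $3n^2$ applications $\varepsilon^2\nu\ge\varepsilon^{-2}\ln n$, so the total probability of failure tends to $0$.

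If (G3) fails, there are sets $S,B\subset V$ with $|B|=m$ such that $X=\sum_{i\in B}\sum_{j\in S}\bfA_{ij}$ exceeds $mp|S|+\varepsilon mnp$. For fixed $S$ and $B$, this sum counts each edge at most twice and has mean at most $mp|S|$. Apply \eqref{eq:bernstein} with $\nu=mnp$, for which $\varepsilon^2\nu\ge n\sqrt{\ln n}$. Summing over $S$ and $B$, the probability of failure is at most $4^n\cdot2e^{-n\sqrt{\ln n}/6}\to0$.
\end{proof}

No further probability is needed. In particular, since (G3) covers every set $S$, it applies to sets that an algorithm selects after seeing $G$.

\section{Compressive Sensing of Binary Vectors}
\label{sec:SP}
\subsection{Subspace Pursuit}
Let $\Phi$ be a real matrix and $\bfy$ a vector of measurements. A \emph{least squares fit on $T$} is any minimizer of $\|\bfy-\Phi\bfx\|_2$ subject to $\supp(\bfx)\subset T$. We write $\mathcal{L}_s(\bfv)$ for the indices of the $s$ entries of $\bfv$ of largest absolute value, with ties broken arbitrarily. Algorithm~\ref{alg:SP} is the method of Dai and Milenkovic \cite{DM09} in the form used in \cite[Algorithm 3]{LM17}.

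\begin{algorithm}[H]
\caption{Subspace Pursuit (SP)}
\label{alg:SP}
\textbf{Input:} $\Phi$, $\bfy$, a sparsity $s$ and a number of iterations $t_{\max}\ge1$.
\begin{algorithmic}
\State Let $T^0=\mathcal{L}_s(\Phi^\top\bfy)$ and let $\bfx^0$ be a least squares fit on $T^0$.
\For{$t=1,\ldots,t_{\max}$}
\State (1) Let $\hat T^t=T^{t-1}\cup\mathcal{L}_s\big(\Phi^\top(\bfy-\Phi\bfx^{t-1})\big)$.
\State (2) Let $\bfu$ be a least squares fit on $\hat T^t$.
\State (3) Let $T^t=\mathcal{L}_s(\bfu)$, and let $\bfx^t$ equal $\bfu$ on $T^t$ and $0$ elsewhere.
\EndFor
\end{algorithmic}
\textbf{Output:} $\bfx^{t_{\max}}$.
\end{algorithm}

\subsection{Recovery in One Iteration}
Suppose that $\bfy=\Phi\bfone_\Lambda+\bfe$, where $|\Lambda|=s$. For a set $S$ of column indices, define
\[
\mu_i(S)=\sum_{j\in S}|\bfM_{ij}|,\qquad\text{where }\bfM=\bfI-\Phi^\top\Phi .
\]
Put $\eta=1/300$, and consider the following conditions. In this section $m$ may be any nonnegative integer.
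\begin{enumerate}
\item[(C1)] If $|S|\le m$, then $\mu_i(S)\le\eta$ for all $i$.
\item[(C2)] If $|S|\le2s$, then $\mu_i(S)\le3$ for all $i$, and $\mu_i(S)\le\frac{|S|}{3s}+\eta$ for all $i$ outside a set $B(S)$ of at most $m$ indices.
\item[(C3)] $\|\Phi^\top\bfe\|_\infty\le\eta$.
\end{enumerate}

\begin{theorem}
\label{thm:SP}
Under {\rm(C1)--(C3)}, the iterates of SP satisfy $\supp(\bfx^t)=\Lambda$ for every $t\ge1$.
\end{theorem}

To a vector $\bfx$ we attach its error $\bfh=\bfone_\Lambda-\bfx$ and the vector $\bfg=\Phi^\top(\bfy-\Phi\bfx)$. Since $\bfg=\bfh-\bfM\bfh+\Phi^\top\bfe$, condition (C3) gives
\begin{equation}
\label{eq:basic}
|g_i-h_i|\le\sum_j|\bfM_{ij}|\,|h_j|+\eta\qquad\text{for all }i.
\end{equation}
Call a set $T$ \emph{admissible} if $|T|\le2s$ and $|\Lambda\setminus T|\le m$. The proof consists of three applications of \eqref{eq:basic}, the first of which is the following lemma.

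\begin{lemma}
\label{lem:LS}
Assume {\rm(C1)--(C3)}. If $\bfx$ is a least squares fit on an admissible set $T$, then $|h_i|\le1/10$ for all $i\in T$.
\end{lemma}

\begin{proof}
Let $B=B(T)$. Let $H$ and $H'$ be the maxima of $|h_i|$ over $T$ and over $T\setminus B$ respectively, an empty maximum being $0$. The normal equations say that $\bfg$ vanishes on $T$, while outside $T$ the vector $\bfh$ agrees with $\bfone_{\Lambda\setminus T}$. Split the sum in \eqref{eq:basic} over $T\setminus B$, $T\cap B$ and $\Lambda\setminus T$. Condition (C1) applies to the last two sets, so
\[
|h_i|\le\mu_i(T)H'+\eta(H+2)\qquad\text{for }i\in T.
\]
For $i\in T\setminus B$ we have $\mu_i(T)\le2/3+\eta\le3/4$, and therefore $H'\le4\eta(H+2)$. For every $i\in T$ we have $\mu_i(T)\le3$, and therefore $H\le13\eta(H+2)$. Thus $H\le26/287<1/10$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:SP}]
We first show that $T^0$ is admissible. Take $\bfx=\mathbf{0}$, so that $\bfh=\bfone_\Lambda$ and $T^0=\mathcal{L}_s(\bfg)$, and let $B=B(\Lambda)$. By \eqref{eq:basic} and (C2),
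\[
|g_i-(\bfone_\Lambda)_i|\le\tfrac13+2\eta<\tfrac12\qquad\text{for }i\notin B.
\]
If $\Lambda\setminus T^0\subset B$, there is nothing more to prove. Otherwise an entry of $\bfg$ exceeding $1/2$ was passed over. All selected entries then exceed $1/2$ in absolute value, which forces $T^0\setminus\Lambda\subset B$. Since $|T^0|=|\Lambda|$, we get $|\Lambda\setminus T^0|=|T^0\setminus\Lambda|\le m$.

By Lemma~\ref{lem:LS}, the pair $(T,\bfx)=(T^0,\bfx^0)$ now satisfies
\begin{equation}
\label{eq:inv}
T\text{ is admissible},\qquad\supp(\bfx)\subset T,\qquad|h_i|\le\tfrac1{10}\ \text{ for }i\in T.
\end{equation}
Suppose that $(T,\bfx)=(T^{t-1},\bfx^{t-1})$ satisfies \eqref{eq:inv}. Then for every $i$, inequality \eqref{eq:basic} gives
\[
|g_i-(\bfone_{\Lambda\setminus T})_i|\le\tfrac1{10}+\tfrac1{10}\mu_i(T)+\mu_i(\Lambda\setminus T)+\eta\le\tfrac4{10}+2\eta<\tfrac12 .
\]
So the entries of $\bfg$ indexed by $\Lambda\setminus T$, of which there are at most $s$, are larger in absolute value than all the others. Hence $\hat T^t$ contains $\Lambda$ and is admissible. Lemma~\ref{lem:LS} yields $\|\bfu-\bfone_\Lambda\|_\infty\le1/10$, so $T^t=\supp(\bfx^t)=\Lambda$ and $(T^t,\bfx^t)$ again satisfies \eqref{eq:inv}. The theorem follows by induction.
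\end{proof}

\section{Coherence Estimates for Laplacians of Random Graphs}
\label{sec:coherence}
We now check the conditions of \S\ref{sec:SP} for the Laplacian. From here on,
\[
\bfM=\bfI-\bfL^\top\bfL,\qquad s=\lceil(n_0-1)/9\rceil,\qquad m=\lceil\sqrt n\,\rceil .
\]

\begin{lemma}
\label{lem:coherence}
Suppose that $G$ satisfies {\rm(G1)--(G3)}. Then
\begin{equation}
\label{eq:entries}
n_0\bfM_{ij}=\frac{2+o(1)}{p}\,\bfA_{ij}-\sigma_{ij}+o(1)\qquad\text{for all }i\ne j,
\end{equation}
and for large $n$ conditions {\rm(C1)--(C3)} hold with $\Phi=\bfL$ and $\bfe=\bfL\bfone_{C_1}$.
\end{lemma}

\begin{proof}
By (G1), every degree is $(1+o(1))d$. Multiplying out $\bfL^\top\bfL$ gives
\[
\bfM_{ij}=\Big(\frac1{d_i}+\frac1{d_j}\Big)\bfA_{ij}-\sum_{v\in N(i)\cap N(j)}\frac1{d_v^2}.
\]
Thus \eqref{eq:entries} follows from (G2), and $|\bfM_{ii}|=(1+o(1))/d=o(1)$. Summing over $j\in S$, and using that $|N(i)|/d$ and $|S|/n_0$ are bounded, we obtain
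\begin{equation}
\label{eq:rows}
\mu_i(S)\le\frac{2|N(i)\cap S|}{d}+\frac{|S|}{n_0}+o(1).
\end{equation}

If $|S|\le m$, the right side is $o(1)$, because $m=o(d)$ and $d\le n_0$. This is (C1). If $|S|\le2s$, it is at most $2+2/9+o(1)$ for every $i$. By (G3), with at most $m$ exceptions it is also at most $3|S|/n_0+o(1)=|S|/(3s)+o(1)$. This is (C2).

Finally, $|e_i|$ is the fraction of the edges at $i$ that join $C_1$ to its complement, so $\|\bfe\|_\infty=o(1)$ by (G1). Since $\|\ell_j\|_1=1+\sum_{v\in N(j)}1/d_v=2+o(1)$, we have $\langle\ell_j,\bfe\rangle=o(1)$ for all $j$. This is (C3).
\end{proof}

\begin{remark}
\label{rem:exceptions}
The exceptional rows cannot be removed from this lemma. If $p\to0$, the set $S=N(i)$ has fewer than $s$ elements, yet $\mu_i(S)=2+o(1)$ by \eqref{eq:entries}.
\end{remark}

\section{Single Cluster Pursuit for Graphs from $\mathcal{G}(n,k,p,q)$}
\label{sec:main}
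The first stage is settled by \eqref{eq:entries}. Note that $n_0-1+s=\lceil10(n_0-1)/9\rceil$.

\begin{lemma}
\label{lem:trim}
Suppose that $G$ satisfies {\rm(G1)--(G3)} and that $n$ is large. Let $\Omega$ consist of the $n_0-1+s$ vertices $j\ne1$ with the largest values of $|\langle\ell_1,\ell_j\rangle|$. Then $C_1\setminus\{1\}\subset\Omega$.
\end{lemma}

\begin{proof}
For $j\ne1$ we have $|\langle\ell_1,\ell_j\rangle|=|\bfM_{1j}|$. Let $U=\{j\ne1:\ n_0|\bfM_{1j}|>1/2\}$. If $j\in C_1\setminus\{1\}$, then by \eqref{eq:entries} the number $n_0\bfM_{1j}$ equals $-1+o(1)$ when $\bfA_{1j}=0$, and is at least $1-o(1)$ when $\bfA_{1j}=1$. In both cases $j\in U$. If $j\notin C_1$ and $\bfA_{1j}=0$, then $n_0\bfM_{1j}=o(1)$ and $j\notin U$. By (G1), it follows that $|U|\le n_0-1+o(d)\le|\Omega|$. Hence $C_1\setminus\{1\}\subset U\subset\Omega$.
\end{proof}

We can now state \cite[Algorithm 4]{LM17} and prove that it succeeds.

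\begin{algorithm}[H]
\caption{Single Cluster Pursuit (SCP)}
\label{alg:SCP}
\textbf{Input:} the adjacency matrix $\bfA$ and the cluster size $n_0$.
\begin{algorithmic}
\State (1) Form $\bfL=\bfI-\bfD^{-1}\bfA$.
\State (2) Form the set $\Omega$ of Lemma~\ref{lem:trim}.
\State (3) Run SP with $\Phi=\bfL_\Omega$, $\bfy=\ell_1+\sum_{j\in\Omega}\ell_j$ and sparsity $s$, obtaining $\bfz^{\#}$.
\end{algorithmic}
\textbf{Output:} $C_1^{\#}=\{1\}\cup\big(\Omega\setminus\supp(\bfz^{\#})\big)$.
\end{algorithm}

\begin{remark}
In \cite{LM17} the sparsity is left unrounded, as $n_0/9$ in the algorithm and $(n_0-1)/9$ in the proof. Our $s$ equals $\lfloor n_0/9\rfloor$ if $n_0\equiv0,1\pmod9$, and $\lceil n_0/9\rceil$ otherwise. In the latter case one has to round up, since with any sparsity below $s$ the output has more than $n_0$ vertices on every graph. Likewise $k\ge2$ is implicit in \cite{LM17}, as for $k=1$ there are too few vertices to form $\Omega$.
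\end{remark}

\begin{theorem}
\label{thm:main}
Let $G$ be drawn from $\mathcal{G}(n,k,p,q)$ with $2\le k=\mathcal{O}(1)$. If $q/p\to0$ and $np^2/\ln n\to\infty$, then almost surely $C_1^{\#}=C_1$, for every number $t_{\max}\ge1$ of SP iterations. In particular this holds in both cases of \cite[Theorem 8.2]{LM17}:
\begin{enumerate}
\item $q=\frac Qn$ and $p=\frac{P\ln n}{\sqrt n\,\ln\ln n}$, for constants $Q$ and $P>979$;
\item $q=\frac{Q\ln n}{n}$ and $p=\frac{P\ln n}{\sqrt n}$, where $P,Q\to\infty$ and eventually $\frac QP<\frac1{979}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:graph} we may assume that $G$ satisfies (G1)--(G3) and that $n$ is large. By Lemma~\ref{lem:trim}, $\Omega\cup\{1\}$ is the disjoint union of $C_1$ and a set $\Lambda$ of exactly $s$ vertices. As in \eqref{eq:model}, $\bfy=\bfL_\Omega\bfone_\Lambda+\bfe$ with $\bfe=\bfL\bfone_{C_1}$. Conditions (C1)--(C3) hold for $\bfL$ by Lemma~\ref{lem:coherence}. They pass to $\bfL_\Omega$, because $\bfI-\bfL_\Omega^\top\bfL_\Omega$ is a principal submatrix of $\bfM$ and $\bfL_\Omega^\top\bfe$ is a subvector of $\bfL^\top\bfe$. Theorem~\ref{thm:SP} gives $\supp(\bfz^{\#})=\Lambda$, that is, $C_1^{\#}=C_1$.

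In both listed cases $q/p=\mathcal{O}(n^{-1/2})$, and eventually $np^2/\ln n\ge\ln n/(\ln\ln n)^2$, so the hypotheses are met.
\end{proof}

\section{Computational Cost and Extensions}
\label{sec:ext}
\begin{enumerate}
\item The analysis in \cite{LM17} calls for $\mathcal{O}(\ln n)$ iterations of SP. By Theorem~\ref{thm:main} one may take $t_{\max}=1$, so that SCP solves only two least squares problems, each in at most $2s$ unknowns.
\item In \cite{DM09}, the vector $\bfx^t$ is recomputed as a least squares fit on $T^t$. Theorems~\ref{thm:SP} and~\ref{thm:main} remain true with this extra step, since by Lemma~\ref{lem:LS} it preserves \eqref{eq:inv}.
\item Properties (G1)--(G3) do not single out vertex $1$, so almost surely SCP succeeds from all starting vertices at once. Running it on $G$ a total of $k-1$ times, always from a vertex not yet assigned to a cluster, recovers the whole partition.
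\end{enumerate}

\end{document}
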